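\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\st}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}[1]{\medskip\noindent\emph{#1.}}

\begin{document}

\title{Worst-case degree correlations for vertex cover in random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which degree correlations are worst for vertex cover on a large random network with a given degree distribution of finite mean. Let a fraction $r$ of the edges be correlated in an arbitrary way, and the others not at all. We prove that the minimum cover is largest when the correlated edges join equal degrees, as in the model of V\'azquez and Weigt, and that its case $r=1$ maximizes the gap between cover and matching over all correlations. Whatever the correlations, leaf removal leaves no extensive core if the probability that an edge leads to a leaf exceeds $1-5^{3/4}/4$ uniformly over the degree of its origin. This constant is sharp. For pure power laws of exponent $\gamma$ and minimum degree one, the assortative model asymptotically has the smallest threshold for leaf removal in both limits $\gamma\to\infty$ and $\gamma\downarrow2$. In the second limit this threshold vanishes as $\ee^2(\gamma-2)\ln[1/(\gamma-2)]$. For every $\gamma>2$, all local algorithms fail on this model once $r/(1-r)$ exceeds an absolute constant times an explicit scale, which is optimal up to a constant factor.
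\end{abstract}

\maketitle

Degree correlations have become a standard observable of complex networks. They tend to be positive (assortative) in social networks and negative (disassortative) in technological and biological ones \cite{PVV,New}. V\'azquez and Weigt \cite{VW} proposed that they also decide how difficult it is to optimize on a network. They derived a Bethe-Peierls equation for minimum vertex covers with arbitrary correlations, and evaluated it for scale-free networks in which a fraction $r$ of the edges joins vertices of equal degree. Above a critical $r$ the solution became unstable, signalling replica symmetry breaking, and in simulations the error bound of a leaf-removal heuristic became extensive at the same point. They suggested that negatively correlated networks remain easy.

Much is now known in the uncorrelated case. Leaf removal \cite{KS,BG} has been analyzed for general degree distributions \cite{LCZP,JS,CLZ}, and leaves no core for pure power laws \cite{LCZP}. The matching number is known \cite{BLS}. The interpolation method \cite{GT,FLT} shows that the size of the minimum cover converges \cite{BGT} and is convex in the degree distribution \cite{Sal}. At large degree, local algorithms provably miss the optimum \cite{GS,RV}. For block models there is a fixed-point criterion for the success of leaf removal \cite{BCSS}. To our knowledge, however, no work has optimized over the correlations at a fixed degree distribution. The model of Ref.~\cite{VW} is a single line in an infinite-dimensional space. Could another pattern of the same strength do more harm?

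In this work we show that, in several precise senses, it cannot. We first develop a comparison principle, which needs no assumption of replica symmetry. It shows that assortativity maximizes the cover, and that full assortativity maximizes its excess over the matching number (Theorem 1). We then find the sharp leaf probability that guarantees the success of leaf removal for all correlations (Theorem 2). For pure power laws we determine the worst-case threshold at both ends of the range of exponents (Theorem 3), and locate the failure of local algorithms up to a constant factor for every exponent (Theorem 4). At the end we return to negative correlations.

Fix a degree distribution $p_k$, $k\ge1$, with finite mean $c$. \emph{Class} $d$ consists of the vertices of degree $d+1$. It carries the share $q_d=(d+1)p_{d+1}/c$ of the half-edges, or stubs, so $q_0$ is the share of the leaves. Classes with $q_d=0$ are ignored. A \emph{correlation matrix} is a symmetric nonnegative matrix $e$ with row sums $q_d$, and $p(j|d)=e_{dj}/q_d$. Take degree sequences on $N$ vertices whose distribution and mean tend to $p$ and $c$. Prescribe $\frac c2(2-\delta_{dd'})e_{dd'}N+o(N)$ edges between classes $d$ and $d'$, and pair the stubs uniformly subject to these numbers. The resulting network $G_e$ converges locally to the branching tree in which each further neighbor of a class-$d$ vertex independently has class $j$ with probability $p(j|d)$. There are $o(N)$ loops and multiple edges. A loop forces its vertex into the cover, and we erase loops and repeated edges before running an algorithm. The limit $N\to\infty$ is always taken first.

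Correlations of strength $r\in[0,1]$ and pattern $g$, where $g$ is any correlation matrix, are given by
\begin{equation}\label{fam}
e^{r,g}_{dd'}=(1-r)q_dq_{d'}+r\,g_{dd'} .
\end{equation}
The assortative model of Ref.~\cite{VW} has $g_{dd'}=q_d\delta_{dd'}$ and is denoted by $e^r$.

Let $\tau$ be the size of a minimum vertex cover and $\nu\le\tau$ that of a maximum matching. By Azuma's inequality both lie within $o(N)$ of their means with high probability. \emph{Leaf removal} repeatedly deletes an isolated vertex, or a leaf together with its neighbor, which it covers. These steps are optimal and preserve $\tau-\nu$. What remains is the \emph{core}, which does not depend on the order of the steps \cite{BG}. The heuristic of Ref.~\cite{VW} continues by choosing a vertex of minimum degree $k$ and covering its neighbors. Its error is at most $N\Delta x$, the sum of $k-1$ over the steps with $k\ge1$. Choosing one edge from each such step gives a matching, so
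\begin{equation}
\tau-\nu\le N\Delta x\le|\text{core}| .
\end{equation}
We call an ensemble \emph{simple} if the core has $o(N)$ vertices with high probability. The heuristic is then asymptotically optimal. We call it \emph{frustrated} if $\tau-\nu$ is at least a positive constant times $N$ with high probability. The core and the error bound are then both extensive.

Let us begin with the comparison principle. Divide $S$ stubs, attached to arbitrary vertices, into $L$ groups of sizes $S_1,\dots,S_L$. Let $A$ be a symmetric nonnegative matrix with row sums at most $S_i$. Write $G(A)$ for the uniform partial pairing with $\lfloor A_{ij}\rfloor$ edges between groups $i\ne j$ and $\lfloor A_{ii}/2\rfloor$ edges inside group $i$.

\st{Lemma 1} \emph{If $A$ and $A'$ are two such matrices and $A'-A$ is positive semidefinite, then $\E\tau(G(A'))\ge\E\tau(G(A))-o(S)$, uniformly for fixed $L$.}

\medskip
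Salez \cite{Sal} proved this for two groups of vertices when $G(A')$ has no edges between them. We use his formula for the effect of one edge.

\pf{Proof} Let $\Phi(m)$ be the mean of $\tau$ for edge counts $m=(m_{ij})_{i\le j}$, with $\Phi=0$ for infeasible counts. Joining uniformly chosen free stubs of groups $i$ and $j$ turns a uniform pairing with counts $m$ into one with counts $m+1_{ij}$. A new edge raises $\tau$ by one if neither of its ends belongs to any minimum cover, and otherwise leaves $\tau$ unchanged. Let $b_i$ be the fraction of the free stubs of group $i$ that lie on vertices belonging to no minimum cover. If every group has at least $s\ge2$ free stubs, then
\begin{equation}
\Phi(m+1_{ij})-\Phi(m)=\E\,b_ib_j+O(1/s).
\end{equation}
Also, $\Phi$ is 1-Lipschitz on feasible counts.

Fix $\eta>0$ and discard the groups with $S_i<\eta S$. Put $A^t=A+t(A'-A)$. Let the counts be independent Poisson variables with means $(1-\eta)A^t_{ij}$ for $i<j$ and $(1-\eta)A^t_{ii}/2$ for $i=j$. Except with probability exponentially small in $S$, every group keeps $\eta^2S/2$ free stubs. Therefore
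\begin{equation}
\frac{d}{dt}\E\Phi=\frac{1-\eta}{2}\,\E\sum_{i,j}(A'-A)_{ij}b_ib_j+O_{\eta,L}(1)\ge-O_{\eta,L}(1).
\end{equation}
At $t=0$ and $t=1$, $\E\Phi$ differs from the two means in the lemma by $O_L(\eta S+\sqrt S)$. Let $S\to\infty$ and then $\eta\to0$. \hfill$\square$

\medskip
Let $\alpha_k$ be the limiting independence ratio of the random $k$-regular graph \cite{BGT}, so that $\alpha_0=1$ and $\alpha_1=\alpha_2=1/2$. We use the following contiguity theorem \cite{JLR}. A union of independent random regular graphs whose degrees add up to $k\ge3$, conditioned to have no repeated edge, is contiguous to the random $k$-regular graph. In particular, $\alpha_k$ is nonincreasing.

\st{Lemma 2} \emph{Let a graph of bounded degree on $n$ vertices be a uniform pairing of all its stubs, subject to prescribed edge counts within and between a bounded number of groups. Then $\E\tau\le\sum_v(1-\alpha_{\deg v})+o(n)$.}

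\pf{Proof} Define the type of a vertex as its number of stubs in each group. Split the groups according to vertex type and condition on the new edge counts. The pairing is still uniform, so it is some $G(A)$. Take $A'=\mathrm{diag}(S_i)$. Then $A'-A$ is a weighted graph Laplacian, and Lemma 1 applies.

In $G(A')$ there are no edges between different types. Up to a bounded correction for parity, a type of degree $k$ spans a union of independent regular pairings. For $k\ge3$ this union has no loops or repeated edges with probability bounded below. Contiguity and concentration show that its independence ratio tends to $\alpha_k$. For $k\le2$ it consists of isolated vertices, a matching, or $o(n)$ cycles, and the conclusion is the same. \hfill$\square$

\medskip
We now apply these lemmas to correlated networks.

\st{Theorem 1} \emph{Let $p$ be any degree distribution with finite mean.}

\emph{(a) If $e'-e$ is positive semidefinite, then $\E\tau(G_{e'})\ge\E\tau(G_e)-o(N)$. In particular, up to $o(N)$, the mean cover of $e^r$ is at least that of every $e^{r,g}$, and it is nondecreasing in $r$.}

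\emph{(b) For every correlation matrix,}
\begin{equation}\label{gapmax}
\E(\tau-\nu)\le N\sum_kp_k\left(\tfrac12-\alpha_k\right)+o(N),
\end{equation}
\emph{with equality for the fully assortative matrix $e^1$.}

\pf{Proof} Deleting the edges that touch a class above $D$ changes $\tau$ and $\nu$ by at most $cN\sum_{d>D}q_d+o(N)$. We may therefore work with the truncated network $G$ and let $D\to\infty$ at the end.

For (a), use the classes as groups, with $A=(1-\eta)cNe$ and $A'=(1-\eta)cNe'$ restricted to $d,d'\le D$, and let $\eta\to0$. The particular cases follow from
\begin{equation}
\sum_{d,d'}(q_d\delta_{dd'}-g_{dd'})v_dv_{d'}=\tfrac12\sum_{d,d'}g_{dd'}(v_d-v_{d'})^2\ge0,
\end{equation}
which also holds for $g_{dd'}=q_dq_{d'}$.

Part (b) does not follow from (a), since $\nu$ changes with the correlations too. We shall instead apply Lemma 2 to the part of the network that the linear relaxation leaves undecided. To keep this part random, we solve the relaxation locally, as in Ref.~\cite{KMW}, and condition on the local computation, as in Ref.~\cite{BC}.

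Let $\nu^*$ be the minimum of $\sum_vz_v$ over $z\in[0,1]^N$ subject to $z_u+z_v\ge1$ on all edges. By duality it is the weight of a maximum fractional matching, which can be taken to consist of disjoint edges of weight one and odd cycles of weight $1/2$. A locally tree-like graph has only $o(N)$ disjoint cycles, so $\nu=\nu^*-o(N)$. For $\eta>0$ put
\begin{align}
\Psi(z)&=\sum_vz_v+\eta^{-1}\sum_{uv}(1-z_u-z_v)_+^2,\\
\Lambda(z)&=\sum_vz_v+2\sum_{uv}(1-z_u-z_v)_+ ,
\end{align}
where the second sums run over edges. The function $\Psi$ is convex, its minimum on the cube is at most $\nu^*$, and its gradient has Lipschitz constant at most $\kappa=4(D+1)/\eta$. Projected gradient descent from $z=0$ with step $1/\kappa$ comes within $\kappa N/2t$ of the minimum in $t$ steps \cite{BT}. Since $2x\le\eta+x^2/\eta$, a number of steps depending only on $D$ and $\eta$ gives $\Lambda(z)\le\nu^*+O(\eta DN)$.

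Round this point to $z'_v=\frac12(\mathbf 1[z_v>U]+\mathbf 1[z_v>1-U])$. For uniform $U\in(0,1)$ the mean of $z_v'$ is $z_v$. The mean of $(1-z'_u-z'_v)_+$ is at most $\Pr(z_u\le U\le1-z_v)=(1-z_u-z_v)_+$. So some $U$ gives $\Lambda(z')\le\Lambda(z)$. Let $K=\{v:z'_v=1/2\}$. Cover the vertices with $z'_v=1$, a minimum cover of $G[K]$, and one end of each edge with $z'_u+z'_v<1$. This shows that
\begin{equation}\label{kernel}
\tau-\nu\le\tau(G[K])-|K|/2+O(\eta DN)+o(N).
\end{equation}

Color each vertex by its class and by the sequence of values it took during the descent. The number of colors is bounded. Condition on all colors and, for each stub, on the color of its partner or the absence of one. By induction on the step, every pairing consistent with these data reproduces the same descent. The conditional law is therefore uniform on such pairings. The data also determine $\Lambda(z')$ for every $U$, and hence our choice of $K$. Lemma 2 applies to $G[K]$, with the stubs grouped by their own and their partner's colors. It gives
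\begin{equation}
\E\left[\tau(G[K])-|K|/2\right]\le\E\sum_{v\in K}\left(\tfrac12-\alpha_{\deg_Kv}\right)+o(N).
\end{equation}
Now $\frac12-\alpha_k$ is nondecreasing, and nonnegative for $k\ge1$. We may thus restore the original degrees and sum over all vertices. Letting $\eta\to0$ in Eq.~(\ref{kernel}) proves Eq.~(\ref{gapmax}).

For $e^1$ the network is, up to $o(N)$ edges, a disjoint union of random regular graphs. These have fractional perfect matchings, so equality holds. \hfill$\square$

\medskip
Next we ask how much correlation leaf removal can tolerate. We use the messages of Karp and Sipser \cite{KS}, see also Ref.~\cite{BCSS}, but allow some vertices to be \emph{silent}. Nothing is sent in round zero. In each later round, a vertex $u$ that is not silent sends $\F$ (free) to a neighbor $v$ if all its other neighbors have sent it $\C$ (covered). It sends $\C$ if one of them has sent it $\F$. Run leaf removal to the end, never choosing a silent vertex as the leaf or as the isolated vertex.

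\st{Lemma 3} \emph{If $u$ sends $\F$ to $v$, then $v$ is deleted, and $u$ is not deleted earlier. If $u$ sends $\C$ to $v$, then $u$ is deleted, but not as a leaf attached to $v$.}

\pf{Proof} Use induction on the round. In the first case all other neighbors of $u$ are deleted, none as a leaf attached to $u$. So $u$ cannot disappear before $v$, and if $v$ survived, $u$ would end as a leaf. In the second case some $w\ne v$ sent $\F$ to $u$. Hence $u$ is deleted, at a step when it is still adjacent to $w$. \hfill$\square$

\medskip
Suppose that no vertex is silent. Consider an edge entering a class-$d$ vertex of the limiting tree. Let $\pi_d^-$ be the probability that it eventually carries $\F$, and $\pi_d^+\ge\pi_d^-$ the probability that it never carries $\C$. Then
\begin{equation}\label{T}
\pi^\pm=T\pi^\mp,\qquad (T\pi)_d=\sum_jp(j|d)(1-\pi_j)^j .
\end{equation}
The equation $\pi=T\pi$ is the Bethe-Peierls equation of Ref.~\cite{VW}. If $\pi^+=\pi^-$, then after sufficiently many rounds all but an arbitrarily small fraction of the vertices hear from every neighbor. Lemma 3 shows that these vertices are deleted, so the ensemble is simple. By the same induction, a bounded number of parallel sweeps of leaf removal deletes them.

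\st{Theorem 2} \emph{Let $\rho=5^{3/4}/4=0.8359\ldots$. For any degree distribution with finite mean and any correlation matrix, the ensemble is simple if}
\begin{equation}\label{leaf}
\inf_{d\ge1}p(0|d)>1-\rho .
\end{equation}
\emph{In particular, every $e^{r,g}$ with $r<1-(1-\rho)/q_0$ is simple. Conversely, if only the degrees $1$ and $5$ occur and $1-\rho<q_0<1$, then $e^r$ is frustrated for every $r>1-(1-\rho)/q_0$.}

\medskip
So among all networks whose leaves have a given share $q_0\in(1-\rho,1)$, the earliest transition occurs in an assortative model. We prove contraction in a suitable metric, a method familiar from correlation decay \cite{SSSY}. The difficulty is that one metric has to serve all degrees with no loss.

\pf{Proof of simplicity} Put $a=1.12$, $\phi(z)=z(a-z)$ and $\psi_j(z)=1-(\rho z)^j$. We claim that
\begin{equation}\label{key}
|\psi_j'(z)|\,\phi(z)\le\phi(\psi_j(z))\qquad(j=1,2,\dots;\ 0<z\le1).
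\end{equation}
With $f=(\rho z)^j=\ee^{-s}$, this reads
\begin{equation}
j(a-z)\le R(s):=0.12\,\ee^s+0.88-\ee^{-s}.
\end{equation}
For any $w>0$, the inequality $z\ge w+w\ln(z/w)$ gives
\begin{equation}
j(a-z)\le j\xi(w)+ws,\qquad \xi(w)=a-w+w\ln(\rho w).
\end{equation}
It is enough to find, for each $j$, a $w$ with $R(s)-ws\ge j\xi(w)$.

For $j\ge4$ take $w=0.8$. Then $\xi=0.32-0.2\ln5<0$. The derivative of $R(s)-0.8s$ is $(f-0.2)(f-0.6)/f$, so its minimum on $s\ge0$ lies at $s=0$ or at $s=\ln5$. The values there are $0$ and $4\xi$, both at least $j\xi$.

For $j\le3$ take $w=0.74$. Then $\xi<0.025$. The derivative of $R(s)-0.74s$ is $(f-0.24)(f-0.5)/f$. On $s\ge\ln2$ its minimum is $1.14+0.74\ln0.24>0.083>j\xi$. On $[0,\ln2]$ it is concave, with end values $0$ and $0.107\ldots$, so it is at least $0.15s$. Since $s\ge j\ln(1/\rho)>0.17j$, this is again at least $j\xi$. Equation (\ref{key}) follows.

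For $d,j\ge1$ put $z_d^\pm=(1-\pi_d^\mp)/\rho$ and $w_{dj}=p(j|d)/\rho$. By Eq.~(\ref{leaf}), $w_d=\sum_{j\ge1}w_{dj}\le\bar w$ for some $\bar w<1$. Equation (\ref{T}) becomes $z_d^\pm=\sum_{j\ge1}w_{dj}\psi_j(z_j^\mp)$, whence $(1-\rho)w_d\le z_d^\pm\le w_d$. Define $\ell_d=\int_{z_d^-}^{z_d^+}dz/\phi(z)$, with $\ell_d=0$ if $w_d=0$. Since $\phi(z)\ge0.12z$, the supremum $\ell$ of the $\ell_d$ is finite.

Move each $z_j$ from $z_j^-$ to $z_j^+$ in unit time according to $\dot z_j=\ell_j\phi(z_j)$. Then $Z_d=\sum_jw_{dj}\psi_j(z_j)$ moves from $z_d^+$ to $z_d^-$. For $w_d>0$, Eq.~(\ref{key}), the concavity of $\phi$ and $Z_d/w_d\ge1-\rho$ give
\begin{equation}
|\dot Z_d|\le\ell\,w_d\,\phi(Z_d/w_d)\le\ell\left[1-\frac{(1-\bar w)(1-\rho)}{a}\right]\phi(Z_d).
\end{equation}
Integrating and taking the supremum over $d$ forces $\ell=0$. Thus $\pi^+_d=\pi^-_d$ for $d\ge1$, and by Eq.~(\ref{T}) also for $d=0$. The statement about $e^{r,g}$ follows from $p(0|d)\ge(1-r)q_0$. \hfill$\square$

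\medskip
For the converse we need a way to establish frustration. We start from two known facts about an uncorrelated network $H$ on $n$ vertices with bounded degrees, isolated vertices being allowed. Let $P$ be the generating function of its limiting degree distribution. Put $Q=P'/P'(1)$, let $\pi$ solve $\pi=Q(1-\pi)$, and set
\begin{equation}
M(x)=xP'(1-x)+P(1-x)+P(1-Q(1-x))-1 .
\end{equation}
The first fact is that $\nu(H)/n\to(1-\max_{[0,1]}M)/2$, by Theorem 2 of Ref.~\cite{BLS}. The second is the replica-symmetric bound (cf.\ Ref.~\cite{FLT}),
\begin{equation}
\tau(H)/n\ge1-P(1-\pi)-\tfrac12P'(1)\pi^2-o(1)=\tfrac12[1-M(\pi)]-o(1).
\end{equation}
It also follows from Lemma 1. Let the $S$ stubs of $H$ form one group. Add a second group of $S$ stubs, of which $\lfloor\pi S\rfloor$ sit on new leaves and the others on one new hub. Pairing the groups with each other gives $\tau\ge n[1-P(1-\pi)]-o(n)$. Pairing each group with itself gives $\tau\le\tau(H)+\pi^2S/2+o(n)$. By Lemma 1 the second mean is at least the first, up to $o(n)$.

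Together these facts give
\begin{equation}\label{Gamma}
(\tau-\nu)(H)/n\ge\Gamma-o(1),\qquad \Gamma=\tfrac12[\max M-M(\pi)] .
\end{equation}
Since $M'(x)=P''(1-x)[Q(1-Q(1-x))-x]$, we have $\Gamma>0$ whenever $Q'(1-\pi)>1$. For the binomial law $\mathrm{Bin}(d+1,\omega)$, put $y=1-\omega\pi$. Then $\omega y^d=1-y$ and $Q'(1-\pi)=d(1-y)/y$. The condition becomes (cf.\ Ref.~\cite{HM})
\begin{equation}\label{bin}
d\omega>(1+1/d)^{d-1},
\end{equation}
which holds if $d\omega>\ee$. For a Poisson law the condition is that the mean exceeds $\ee$. Note that $\Gamma$ is continuous under uniform convergence of $P$ and $P'$, provided the limiting mean is positive.

We can find such a network inside $G_e$. Make one class $d\ge2$ silent and pass messages for three rounds. In the local limit, each stub of this class is independently internal to the class, with probability $y_{\rm I}=p(d|d)$, or external and carrying $\F$, $\C$ or nothing, with probabilities $y_\F$, $y_\C$, $y_0$. Put $\beta=y_{\rm I}+y_\C$. Call a class-$d$ vertex \emph{clean} if all its external edges carry $\C$, which has probability $\beta^{d+1}$. The messages do not depend on how the internal stubs are paired. The clean vertices therefore span an uncorrelated network $H$, with degree law $\mathrm{Bin}(d+1,y_{\rm I}\beta^{d-1})$.

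By Lemma 3, the restricted leaf removal deletes all vertices that receive $\F$ and all external neighbors of clean vertices, but no clean vertex. Now delete the surviving class-$d$ vertices that are not clean. They form at most a fraction $(d+1)y_0+o(1)$ of the class, and each deletion changes $\tau-\nu$ by at most one. Afterwards $H$ is a union of components, and the rest has $\tau-\nu\ge0$. Hence, with high probability,
\begin{equation}\label{block}
\frac{\tau-\nu}{N}\ge p_{d+1}\left[\beta^{d+1}\,\Gamma\big(\mathrm{Bin}(d+1,y_{\rm I}\beta^{d-1})\big)-(d+1)y_0\right]-o(1).
\end{equation}

\pf{End of the proof of Theorem 2} For degrees $1$ and $5$ take $d=4$. Then $y_0=y_\C=0$ and $y_{\rm I}=\beta=1-(1-r)q_0$. Condition (\ref{bin}) reads $\beta^4>125/256=\rho^4$. \hfill$\square$

\medskip
We now turn to the scale-free networks of Ref.~\cite{VW}, with $p_k\propto k^{-\gamma}$ for all $k\ge1$ and $\gamma=2+\epsilon>2$. Here $q_d=q_0(d+1)^{-1-\epsilon}$ and $q_0=1/\zeta(\gamma-1)$. Define
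\begin{align}
r_-&=\sup\{r:\ e^{s,g}\text{ is simple for all }s\le r\text{ and all }g\},\\
r_+&=\inf\{r:\ e^{s}\text{ is frustrated for all }s\ge r\}.
\end{align}
Clearly $r_-\le r_+$. Theorem 2 gives $r_->0.57$ for $\gamma=2.5$ and $r_->0.73$ for $\gamma=3$. For comparison, the numerical threshold of the assortative model is about $0.7$ for $\gamma=2.5$ \cite{VW,HW}.

\st{Theorem 3} \emph{For these pure power laws, $r_\pm\to5^{3/4}/4$ as $\gamma\to\infty$, and}
\begin{equation}
r_\pm=(\ee^2+o(1))\,(\gamma-2)\ln\frac1{\gamma-2}\qquad\text{as }\gamma\downarrow2 .
\end{equation}

\pf{Proof} As $\gamma\to\infty$ we have $q_0\to1$, and Theorem 2 gives $\liminf r_-\ge\rho$. In Eq.~(\ref{block}) with $d=4$, we have $y_0,y_\C\to0$ and $y_{\rm I}\to r$, uniformly in $r$. So $\limsup r_+\le\rho$.

For the other limit, write
\begin{equation}
\chi(x)=x\ln(\ee/x),\qquad\sigma=\chi(q_0),\qquad\theta=(1-r)q_0 .
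\end{equation}
The function $\chi$ increases on $[0,1]$. Since $q_j\le q_0/(j+1)$, for all $\gamma>2$ and $r<1$,
\begin{equation}\label{S1}
(1-r)\sum_jq_j(1-\theta)^j\le\frac{\theta\ln(1/\theta)}{1-\theta}\le\chi(\theta)\le\sigma ,
\end{equation}
and the left side vanishes at $r=1$. As $\epsilon\to0$ we have $q_0\sim\epsilon$ and $\sigma\sim\epsilon\ln(1/\epsilon)$. Keeping only the terms with $j<1/[\sigma\ln(1/\epsilon)]$ shows that, for any fixed $B$,
\begin{equation}\label{S2}
\sum_jq_j(1-B\sigma)^j\ge(1-o(1))\sigma .
\end{equation}
Fix $\delta\in(0,1)$.

Suppose first that $r\le(1-\delta)\ee^2\sigma$, with $g$ arbitrary. From $\pi^-\ge\theta$ and Eq.~(\ref{S1}) we get $\pi^+\le r+\sigma\le9\sigma$. Let $\pi$ lie between $\pi^-$ and $\pi^+$, and put $f_j=(1-\pi_j)^j$ and $\bar f_d=\sum_jg_{dj}f_j/q_d$. By Eq.~(\ref{S2}),
\begin{equation}\label{low}
h+r\bar f_d\le(T\pi)_d\le9\sigma,\qquad h=(1-o(1))\sigma ,
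\end{equation}
where $h$ does not depend on $d$, $g$ or $\pi$. In particular $\pi^-\ge h$.

Let $\ell=\sup_d\ln(\pi_d^+/\pi_d^-)$, and move each $\ln\pi_j$ linearly from $\ln\pi_j^-$ to $\ln\pi_j^+$ in unit time. The speed of $(T\pi)_d$ is at most $\ell$ times
\begin{equation}\label{speed}
\sum_jp(j|d)\,j\pi_j(1-\pi_j)^{j-1}.
\end{equation}
Since $jq_j\le q_0$, the uncorrelated part of this sum is at most $9\sigma q_0/h=o(\sigma)$. For the correlated part use
\begin{equation}
j\pi_j(1-\pi_j)^{j-1}\le\frac{f_j\ln(1/f_j)}{1-9\sigma}\le\frac{f_j+\ee^{-2}}{1-9\sigma}.
\end{equation}
The sum (\ref{speed}) is thus at most $r\bar f_d+(1-\delta)\sigma+o(\sigma)$. For small $\epsilon$, Eq.~(\ref{low}) bounds this by $(1-\delta/18)(T\pi)_d$. Integration gives $\ell\le(1-\delta/18)\ell$, so $\ell=0$ and the ensemble is simple.

Now take any sequence with $\epsilon\to0$ and $r\ge(1+\delta)\ee^2\sigma$. It suffices to show that $e^r$ is frustrated along a subsequence. Apply Eq.~(\ref{block}) with $d=\lceil(1+\delta)\ee^2/r\rceil$. An external neighbor sends $\C$ in round two if one of its other neighbors is a leaf. So $y_\F+y_0\le\sigma$ by Eq.~(\ref{S1}). As $(d+1)\sigma\le1+o(1)$, we obtain
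\begin{equation}
\beta^{d+1}\ge\ee^{-1}-o(1),\qquad d\,y_{\rm I}\beta^{d-1}\ge(1+\delta)\ee-o(1).
\end{equation}
Also $dy_{\rm I}\le dr+q_0$ is bounded. Along a subsequence, the degree law of $H$ converges to a binomial law with $d\omega>\ee$ or to a Poisson law of mean above $\ee$. The first term in the bracket of Eq.~(\ref{block}) is therefore bounded away from zero.

It remains to show that $(d+1)y_0\to0$. This is clear if $\sigma/r\to0$. Otherwise we may assume $r=O(\sigma)$. An edge entering a vertex outside class $d$ then fails to carry $\C$ in round two with probability at most $r+q_d+\sigma\le B\sigma$, for some fixed $B$. Hence
\begin{equation}
y_\F\ge(1-r)\sum_{j\ne d}q_j(1-B\sigma)^j\ge(1-o(1))\sigma
\end{equation}
by Eq.~(\ref{S2}). Thus $y_0=o(\sigma)$, as required. \hfill$\square$

\medskip
Frustration defeats leaf removal, but it need not defeat a better algorithm. We therefore consider all \emph{local algorithms}. Each vertex receives an independent random label and decides by a fixed rule from its labelled neighborhood of a fixed radius. The output must always be a cover. The rule and the radius may depend on the ensemble, but not on $N$.

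\st{Theorem 4} \emph{There are absolute constants $C_1,C_2>0$ such that the following holds for every pure power law with $\gamma>2$, where $\sigma=q_0\ln(\ee/q_0)$.}

\emph{(a) If $r\le C_1\sigma(1-r)$, then every $e^{r,g}$ is simple, and local algorithms come within any prescribed positive fraction of $N$ of the optimum.}

\emph{(b) If $r\ge C_2\sigma(1-r)$, there is $b=b(\gamma,r)>0$ such that every local algorithm on $e^r$ returns a cover of mean size at least $\E\tau+bN-o(N)$.}

\pf{Proof} For (a) it suffices to show that $\pi^+=\pi^-$, since we can then run finitely many sweeps of leaf removal and cover what is left. For $\epsilon$ below some $\epsilon_0$ this was done in Theorem 3. In general $jq_j\le2^{-\epsilon}q_0$ and $j(1-\theta)^{j-1}\le1/\theta$. On $\{\pi\ge\theta\}$, the map $T$ therefore has Lipschitz constant at most $2^{-\epsilon}+r/\theta$ in the maximum norm. For $\epsilon\ge\epsilon_0$ and small $C_1$ this is less than one.

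For (b) we use two results on the limit of large degree $\lambda$. Local algorithms produce independent sets of density at most $(1+o(1))\ln\lambda/\lambda$, both on the $\lambda$-regular tree and on the Poisson branching tree of mean $\lambda$ \cite{RV}. On the other hand, $\alpha_\lambda=(2+o(1))\ln\lambda/\lambda$ \cite{FL}.

Let $\mathcal T(k,\omega)$ be the cluster of the root in bond percolation with probability $\omega$ on the $k$-regular tree. Let $\bar\alpha$ be the mean of $\alpha_j$ for $j\sim\mathrm{Bin}(k,\omega)$. We claim that there is an absolute $K_0$ with the following property. For every $r\in(0,1]$ there is $3\le k\le K_0/r$ such that, for all probabilities $\omega\in[r,r+1/k]$, local independent sets of $\mathcal T(k,\omega)$ have density at most $\bar\alpha-1/K_0$.

Fix a large constant $\lambda_0$. In both cases below, $\lambda=k\omega$ lies between $\lambda_0$ and another constant, so $\bar\alpha\ge1.9\ln\lambda/\lambda$. It is enough to bound the local density by $1.3\ln\lambda/\lambda$.

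If $r>\lambda_0^{-4}$, take a constant $k$ so large that $\ln(k\lambda_0^{-4})\ge0.9\ln k$. In site percolation with probability $\omega$ on the $k$-regular tree, the cluster of an open vertex is $\mathcal T(k,\omega)$. Running the algorithm on the open clusters shows that its density is at most $1.1\ln k/(k\omega)\le1.3\ln\lambda/\lambda$.

If $r\le\lambda_0^{-4}$, take $k=\lceil\lambda_0/r\rceil\ge\lambda_0^5$, and choose $\mu$ close to $\lambda$ with $(\mu/k)\ee^{-2\mu/k}=\omega$. On the Poisson tree of mean $\mu$, let each end of each edge choose one of $k$ slots at its vertex. Delete the edges that share a slot with another edge. The slots independently carry a surviving edge with probability $\omega$, so the cluster of the root is $\mathcal T(k,\omega)$. Run the algorithm on the clusters, and discard the vertices that lost an edge, which have density at most $2\mu^2/k$. The density of the algorithm is thus at most $1.1\ln\mu/\mu+2\mu^2/k\le1.3\ln\lambda/\lambda$. This proves the claim.

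Let $V$ be the set of vertices of this degree $k$ in $G=G_{e^r}$, and take $\omega=r+(1-r)q_{k-1}$. The graph $G[V]$ is uncorrelated, with degree law $\mathrm{Bin}(k,\omega)$. By Lemma 2 its mean independence number is at least $\bar\alpha|V|-o(N)$. Let $I$ be the complement of the cover found by a local algorithm. In the local limit, $I\cap V$ is a local independent set of $\mathcal T(k,\omega)$, because each vertex can sample its external branches from its own label. So $\E|I\cap V|\le(\bar\alpha-1/K_0)|V|+o(N)$.

Let $W$ be the set of vertices outside $V$ that have degree at least two and are adjacent to a leaf. Let $V'$ consist of the vertices of $V$ all of whose neighbors lie in $V\cup W$. By Eq.~(\ref{S1}), $\E|V\setminus V'|\le k\chi(\theta)|V|+o(N)$. Replace each vertex of $I\cap W$ by one of its leaves, and replace $I\cap V$ by a maximum independent set of $G[V']$. The result is independent, and the mean gain is at least
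\begin{equation}\label{gain}
\left[1/K_0-K_0\,\chi(\theta)/r\right]|V|-o(N).
\end{equation}
If $r\le1/2$, then $\chi(\theta)\le2(1-r)\sigma\le2r/C_2$. If $r\ge1/2$, then $\theta\le1/C_2$. In either case $\chi(\theta)/r\le2\chi(1/C_2)$. For large $C_2$ the bracket in Eq.~(\ref{gain}) is at least $1/(2K_0)$, and we take $b=p_k/(2K_0)$. \hfill$\square$

\medskip
These results bear on the suggestion that negative correlations make real networks easy. Call $e$ \emph{disassortative} if $p(\cdot|d)$ is stochastically nonincreasing in $d$. Since $e_{00}\ge2q_0-1$, we then have $p(0|d)\ge p(0|0)\ge2-1/q_0$. By Theorem 2, \emph{every disassortative ensemble with $q_0>1/(1+\rho)=0.5446\ldots$ is simple}. This includes all pure power laws with $\gamma\ge2.84$.

The constant is sharp. Given $1/2<q_0<1/(1+\rho)$, choose $t$ between $2-1/q_0$ and $1-\rho$. Use the degrees $1$, $5$ and $6$, with a small share of degree $5$. Let $p(0|4)=t$, $p(4|4)=1-t$ and $p(0|5)=1$, and pair the remaining leaves with each other. This ensemble is disassortative, and Eq.~(\ref{block}) shows that it is frustrated.

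Pure power laws give counterexamples too. For $m\ge3$ define $\gamma_m$ by $\sum_{k>m}k^{1-\gamma_m}=1$, so that $\gamma_3\approx2.52$ and $\gamma_m\downarrow2$. At these exponents the leaves can be paired exactly with the stubs of degree above $m$. Pair the degrees $2,\dots,m$ among themselves without correlations. The ensemble is disassortative, and all these intermediate vertices form a subgraph of minimum degree two that leaf removal cannot enter. For $m=3$ it is also frustrated. Indeed, this subgraph has $Q(y)=(1-t)y+ty^2$ for some $0<t<1$, so $1-\pi>1/2$ and $Q'(1-\pi)>1$ in Eq.~(\ref{Gamma}). Negative correlations alone thus do not guarantee that leaf removal succeeds.

In summary, the assortative model of V\'azquez and Weigt is extremal among degree correlations. It has the largest cover at every strength and the largest gap between cover and matching at full strength. It also has the earliest failure of leaf removal when only the share of leaves is fixed, above $1-\rho$. For pure power laws it is asymptotically the first to fail at both ends of the range of exponents, and as $\gamma\downarrow2$ a vanishing amount of assortativity defeats every local algorithm. We have not shown that $r_-=r_+$ at any fixed exponent, nor that the actual error of the heuristic is extensive whenever its error bound is. Theorem 4 also says nothing about general polynomial-time algorithms.

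\begin{thebibliography}{99}
\bibitem{PVV} R. Pastor-Satorras, A. V\'azquez, and A. Vespignani, Phys. Rev. Lett. {\bf 87}, 258701 (2001).
\bibitem{New} M. E. J. Newman, Phys. Rev. Lett. {\bf 89}, 208701 (2002).
\bibitem{VW} A. V\'azquez and M. Weigt, Phys. Rev. E {\bf 67}, 027101 (2003); arXiv:cond-mat/0207035.
\bibitem{KS} R. M. Karp and M. Sipser, in \emph{Proc. 22nd FOCS} (1981), p.~364.
\bibitem{BG} M. Bauer and O. Golinelli, Eur. Phys. J. B {\bf 24}, 339 (2001).
\bibitem{LCZP} Y.-Y. Liu, E. Cs\'oka, H. Zhou, and M. P\'osfai, Phys. Rev. Lett. {\bf 109}, 205703 (2012).
\bibitem{JS} M. Jonckheere and M. S\'aenz, arXiv:1808.10358.
\bibitem{CLZ} A. Chatterjee, J. H. Lee, and H. Zhu, arXiv:2508.19453.
\bibitem{BLS} C. Bordenave, M. Lelarge, and J. Salez, \emph{Matchings on infinite graphs}, arXiv:1102.0712.
\bibitem{GT} F. Guerra and F. L. Toninelli, Commun. Math. Phys. {\bf 230}, 71 (2002).
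\bibitem{FLT} S. Franz, M. Leone, and F. L. Toninelli, J. Phys. A {\bf 36}, 10967 (2003).
\bibitem{BGT} M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. {\bf 41}, 4080 (2013).
\bibitem{Sal} J. Salez, \emph{The interpolation method for random graphs with prescribed degrees}, arXiv:1404.6647.
\bibitem{GS} D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353 (2017).
\bibitem{RV} M. Rahman and B. Vir\'ag, Ann. Probab. {\bf 45}, 1543 (2017); arXiv:1402.0485, Theorems 2.1 and 4.1.
\bibitem{BCSS} A. Brandenberger, B. Chin, N. S. Sheffield, and D. Shyamal, arXiv:2403.02140.
\bibitem{JLR} S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs} (Wiley, New York, 2000), Chap.~9.
\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer, in \emph{Proc. 17th SODA} (2006), p.~980.
\bibitem{BC} C. Bordenave and P. Caputo, Probab. Theory Relat. Fields {\bf 163}, 149 (2015).
\bibitem{BT} A. Beck and M. Teboulle, SIAM J. Imaging Sci. {\bf 2}, 183 (2009).
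\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v{S}tefankovi\v{c}, and Y. Yin, Probab. Theory Relat. Fields {\bf 168}, 153 (2017).
\bibitem{HM} A. E. Holroyd and J. B. Martin, Random Struct. Algorithms {\bf 59}, 495 (2021).
\bibitem{HW} A. K. Hartmann and M. Weigt, \emph{Statistical mechanics of the vertex-cover problem}, arXiv:cond-mat/0307236.
\bibitem{FL} A. M. Frieze and T. {\L}uczak, J. Combin. Theory Ser. B {\bf 54}, 123 (1992).
\end{thebibliography}

\end{document}
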